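# How Many Layers Does Addition Take? A Tight Bound for Universal Transformers with Bounded Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The ALTA framework of Shaw et al. (2025) gives a length-invariant Universal Transformer program that adds two $N$-digit numbers in $N+2$ layers. We determine how many layers this task needs for *bounded* softmax Transformers. These have fixed dimensions, queries, keys and values of bounded norm, Lipschitz token-wise maps, and standard relative biases or masks. They include fixed-weight models with ordinary layer normalization. For head dimension $d$, binary operands written one after the other, and a constant output margin, the answer is

$$\Theta\big((N\log^d N)^{1/(d+2)}\big).$$

The lower bound is unconditional. It allows exact real arithmetic, untied layers and arbitrary absolute positional encodings. The matching construction is one weight-tied block without normalization. It uses hard neighbor masks, high-precision arithmetic and positional encodings that depend on $N$. With relative masks alone, we achieve $N^{O(1/d)}$ layers. Thus for every $\varepsilon>0$ some length-invariant bounded Transformer adds in $O(N^\varepsilon)$ layers, but none adds in polylogarithmically many.

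## 1 Introduction

When a Transformer trained on short inputs fails on long ones, the fault may lie with the training or with the architecture. Compilers help to tell these apart, because a compiled model shows what the architecture can do. ALTA (Shaw et al., 2025) extends this approach from RASP (Weiss et al., 2021) to Universal Transformers (Dehghani et al., 2019). It yields *length-invariant* programs, whose size does not depend on the input length.

These programs are deep. The one for addition takes $N+2$ layers. In contrast, the models that Shaw et al. trained end to end on parity and SCAN appeared to favor shallow algorithms, and they generalized poorly. This raises a question that a compiler cannot answer: does length invariance require the depth?

Results for hard attention suggest that it does not. With positional indices and a directional mask, addition takes a constant number of layers. Each digit looks up its partner, and then the nearest lower place that determines its carry. Logarithmically many loops also suffice for regular languages and graph connectivity (Merrill & Sabharwal, 2025). However, the usual simulations of hard attention by softmax use logits that grow with the input length (Yang et al., 2024), and a normalized model with fixed weights cannot produce such logits. Such a model might still compensate by looping. With real arithmetic, each layer can amplify differences that are too faint for one layer to use.

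We determine how much looping can compensate. In $T$ layers, a bounded Transformer with head dimension $d$ can move

$$\Theta\big(T^{d+2}/\log^d T\big)$$

bits from one half of its input to the other. The upper bound on this quantity holds for all bounded models, and a single set of weights attains it up to a constant factor.

The closest earlier result is due to Huang et al. (2025). They show that constant-depth models in a finite-precision formalism have logarithmic communication complexity, and so cannot copy or add. Other communication lower bounds treat one layer (Sanford et al., 2023; Peng et al., 2024), constant-depth decoders (Chen et al., 2024), kernel attention (Sanford et al., 2024), or loops with frozen keys and values in fixed-point arithmetic (arXiv:2612.12433). For exact arithmetic, Kozachinskiy (2024) treats one layer, and the sensitivity argument of Hahn (2020) gives logarithmic depth bounds when its constants are tracked. We know of no earlier polynomial lower bound on the depth of softmax encoders with exact arithmetic.

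Our contributions are the following.

- We prove that bounded Transformers with head dimension $d$ need $\Omega((N\log^d N)^{1/(d+2)})$ layers to add with constant margin. (Section 3.1)
- We match this bound using neighbor masks and absolute positional encodings, and we achieve $N^{O(1/d)}$ layers using relative masks alone. (Section 3.2)
- We extend the lower bound to slowly growing logits, to language recognition, to scratchpads and to perturbed computation. (Section 4)

## 2 Proposed Framework

Logarithms are in base two and norms are Euclidean unless marked otherwise.

### 2.1 Execution

**Initialization.** On an input of $n$ tokens, position $i$ holds a state $z_i\in\mathbb R^m$. Its initial value is an arbitrary function of the token, $i$ and $n$.

**Self-Attention.** Each layer has $H$ heads. A head maps $z_i$ to a query $q_i\in\mathbb R^d$, a key $k_i\in\mathbb R^d$ and a value $v_i\in\mathbb R^m$. It returns

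$$o_i=\frac{\sum_j \pi_{ij}\,e^{q_i\cdot k_j}\,v_j}{\sum_j \pi_{ij}\,e^{q_i\cdot k_j}},\qquad \pi_{ij}=e^{b(i-j)},$$

or $0$ if every $\pi_{ij}$ is zero. We call $d$ the *head dimension*. The relative bias $b$ takes values in $\mathbb R\cup\{-\infty\}$. We require it to have a *radius* $r$: on the offsets greater than $r$ it is either affine or identically $-\infty$, and likewise on the offsets less than $-r$. This covers T5 and ALiBi biases, causal masks, sliding windows and finite ALTA masks.

**Token-wise Update.** The next state is $\Phi(z_i,o_i^1,\dots,o_i^H)$. The map $\Phi$ contains the output projections, residual connections, normalization and MLP.

**Output.** After the last layer, a readout maps each state to logits. The model is *correct with margin $\gamma$* if, at each scored position, the correct logit exceeds the others by at least $\gamma$. Arithmetic is exact.

All token-wise maps may depend on the layer, the position and $n$. In particular, rotary encodings are allowed. Our constructions use none of this freedom: they repeat one standard block with fixed weights.

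### 2.2 Bounded Transformers

**Definition 1.** Let $B,L\ge1$. A Transformer is *$(B,L)$-bounded* if:

- in every run, all queries, keys and values have norm at most $B$;
- the query, key and value maps, and each output logit, are $L$-Lipschitz;
- $\|\Phi(z,o)-\Phi(z',o')\|\le L\big(\|z-z'\|+\max_h\|o^h-o'^h\|\big)$.

It is *bounded* if $B,L,H,m,r$ and $d$ are constants independent of $n$.

LayerNorm and RMSNorm with a positive stabilizing constant are Lipschitz and have bounded range. Hence a fixed-weight pre-norm Transformer with a ReLU, GELU or gated MLP is bounded. So is its post-norm counterpart, if the embeddings are bounded. ALTA omits normalization, but a compiled model of fixed size is also bounded as long as its activations are.

### 2.3 The Addition Task

We follow ALTA's layout, in base two. The input is

$$\texttt{START}\ \ x\ \ \texttt{+}\ \ y\ \ \texttt{END},$$

where $x$ and $y$ have $N$ digits each, most significant first. So $n=2N+3$. The $N+1$ digits of $x+y$ must be output at the positions of $\texttt{+}$ and $y$. We write

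$$\tau_d(N)=(N\log^d N)^{1/(d+2)}.$$

## 3 Expressibility

### 3.1 Lower Bound

**Theorem 1.** Fix a bounded Transformer with head dimension $d\ge1$, and a margin $\gamma>0$. There is a $c>0$ such that the following holds for all large $N$. Suppose the model runs for at most $c\,\tau_d(N)$ layers, where the number of layers may depend on the input. Then for every $y$, it adds correctly with margin $\gamma$ for at most $2^{N/2}$ of the $2^N$ values of $x$.

A model that is too shallow therefore fails on almost every input, however it was trained.

The proof, in Appendix A, cuts the input after $x$. An error grows by at most a constant factor per layer, as in Hahn (2020). It is thus enough to compute attention to $O(T)$ bits. At that accuracy, $e^{q\cdot k}$ can be replaced by a polynomial of degree $O(T/\log T)$. This is the expansion behind the fast Gauss transform (Greengard & Strain, 1991) and fast attention (Alman & Song, 2023). Each layer then passes $O((T/\log T)^d)$ coefficients across the cut, each with $O(T)$ bits, and there are $T$ layers.

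### 3.2 Matching Programs

All three factors in this count can be attained at once.

**Theorem 2.** For every $d\ge1$ there is a bounded Universal Transformer with head dimension $d$ that adds with margin $1$ in $O(\tau_d(N))$ layers, for all $N\ge2$. It has fixed weights, three heads, a ReLU MLP and no normalization. Two heads have hard masks that select the adjacent tokens. Its absolute positional encoding is one number in $[0,1]$, which depends on $i$ and $N$ and has $O(\tau_d(N))$ bits.

**Theorem 3.** There is an absolute constant $c_0$ with the following property. For every $d\ge1$ there is a bounded Universal Transformer with head dimension $d$ and no absolute positional encoding that adds with margin $1$ in $O(N^{c_0/d})$ layers, for all $N\ge2$. It has fixed weights, a ReLU MLP, no normalization and four heads. Two heads have neighbor masks, one has a prefix mask and one is unmasked.

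The difficulty is that bounded attention cannot select a token. Give tokens addresses in a $d$-dimensional grid of side $g$. One head then applies a matrix $K^{\otimes d}$ to the addressed data, where $K$ is a badly conditioned $g\times g$ matrix. Inverting $K^{\otimes d}$ seems to require the very long-range communication that we are trying to implement.

We invert it one axis at a time, as in tensor-product interpolation (de Boor, 1979). A team of $g$ adjacent tokens can query a whole grid line and combine the answers locally. This applies any chosen matrix along one axis. We use the head $d$ times, and on the $s$th use we apply $K^{-d}$ along axis $s$. Each axis receives $d$ factors of $K$ and one factor of $K^{-d}$, so the composition is the identity. Appendices B and C turn this into a shared memory and then into an adder.

## 4 Further Analysis

The lower bound extends beyond the setting of Theorem 1.

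**Corollary 1.**

**(a) Growing parameters.** If $d$ is fixed and $B,H,m,r,\log L$ and $\log(1/\gamma)$ are at most $N^{o(1)}$, then adding on all inputs with margin $\gamma$ takes $N^{1/(d+2)-o(1)}$ layers. If those six quantities and the number of layers are at most polylogarithmic in $N$, then $d=\Omega(\log N/\log\log N)$.

**(b) Languages.** Suppose a language has deterministic communication complexity $\Omega(n)$ between the two halves of its input. A bounded Transformer that recognizes it with constant margin in $T(n)$ layers has $T(n)=\Omega(\tau_d(n))$.

**(c) Scratchpads.** Consider a bounded causal decoder whose embeddings and token-wise maps do not depend on the total length. Suppose it uses $T$ layers per token and decodes greedily, choosing each token with constant margin. If it generates $x+y$ on all inputs, then $T=\Omega(\tau_d(N))$, whatever the length of its scratchpad.

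**(d) Perturbations.** Suppose a bounded $T$-layer Transformer stays bounded and adds correctly when every head output is perturbed arbitrarily by at most $2^{-p}$, where $p\ge2$. Then $T=\Omega(N\log^d p\,/\,p^{d+1})$.

Part (a) shows that scaling logits by $\log n$ does not change the exponent. Part (b) applies to string equality, palindromes and Dyck-2, by the standard fooling sets (Kushilevitz & Nisan, 1997). By part (d), a linear number of layers, as in the ALTA program, is necessary for models that tolerate perturbations of constant size. The speedup in Theorems 2 and 3 therefore depends on high precision.

## 5 Discussion

**Limitations.** The results concern expressibility and are asymptotic in $N$. They give no useful bound when $d$ is larger than $\log N$, as it is in most deployed models. The lower bound needs a margin and Lipschitz maps, so it excludes hard attention and discontinuous routing. It also uses the fact that the operands are separated, and does not apply to interleaved digits. The constructions use ALTA's normalization-free architecture, and we do not prove that a normalized model attains the same bound. Without absolute encodings, we determine the exponent only up to a constant factor.

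**Opportunities.** Shaw et al. suggest comparing self-attention with linear attention. The proof of Lemma 2 replaces the softmax kernel of a bounded $T$-layer model by a polynomial kernel with $O((T/\log T)^d)$ features. It would be interesting to know how far the two kinds of attention can be separated within this limit. The optimal exponent for models with no absolute encodings also remains open.

## A Theoretical Analysis of Bounded Attention

Compose the query, key and value maps with projection onto the ball of radius $B$. This changes no true run and preserves the Lipschitz bounds. We may therefore assume that the norm bounds hold at all states. We also assume $\gamma\le1$, without loss of generality.

### A.1 Error Propagation

**Lemma 1.** Let $\Lambda=6B^2L^2$. If every head output is perturbed by at most $\eta$ in every layer, then after $t$ layers every output logit changes by at most $2L\eta\Lambda^t$.

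*Proof.* Suppose two configurations differ by at most $\epsilon$ at every position. Their attention logits $q_i\cdot k_j$ differ by at most $2BL\epsilon$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the attention weights differ by at most $4BL\epsilon$ in $\ell_1$. The head outputs thus differ by at most $L\epsilon+4B^2L\epsilon\le5B^2L\epsilon$.

After the perturbation and the update, the states differ by at most

$$L(\epsilon+5B^2L\epsilon+\eta)\le\Lambda(\epsilon+\eta).$$

Starting from $\epsilon=0$, the difference after $t$ layers is at most $\eta\sum_{s=1}^t\Lambda^s\le2\eta\Lambda^t$. The readout contributes the factor $L$. ∎

### A.2 Communication in One Layer

Cut the input at any position. Alice holds the states on the left and Bob holds those on the right. Both know the model and $n$. For $0<\eta\le1/2$, let

$$P=dB^2+\log(mB/\eta),$$

and let $D$ be the least positive integer such that

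$$\Big(\frac{D}{eB^2}\Big)^D\ge\frac{16B^2e^{2B^2}}{\eta}.\tag{1}$$

The logarithm of the right side is $O(P)$, and $B^2\le P$. Hence $D=O(P)$. If $B$ is constant, then $D=O(P/\log P)$.

**Lemma 2.** Each party can send one message of

$$O\Big(H(r+1)\,m\,P\binom{D+d}{d}\Big)$$

bits, after which each can compute all head outputs at its own positions to within $\eta$. The implied constant is absolute.

*Proof.* We describe Alice's message for one head. Bob's is symmetric.

Split her positions into at most $r+1$ groups. Each of the $r$ positions nearest the cut is its own group, and the rest form one group. By the radius condition, on each group we can write

$$\pi_{ij}=\alpha_i\beta_j,\qquad \alpha_i,\beta_j\ge0,\qquad \sum_j\beta_j=1,$$

for all of Bob's positions $i$. Both parties know these numbers.

Put $u_j=(1,v_j)$, so that $\|u_j\|\le2B$. The group contributes $\alpha_iG(q_i)$ to the denominator and numerator of $o_i$, where

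$$G(q)=\sum_j\beta_je^{q\cdot k_j}u_j.$$

Let $\delta=\eta e^{-B^2}/(4B)$. We first show how Bob can compute $G(q)$ to within $\delta$ for all $\|q\|\le B$.

Using multi-indices $a\in\mathbb N^d$, the Taylor remainder satisfies

$$\Big|e^{q\cdot k}-\sum_{|a|<D}\frac{q^ak^a}{a!}\Big|\le e^{B^2}\frac{B^{2D}}{D!}\le e^{B^2}\Big(\frac{eB^2}{D}\Big)^D.$$

By (1), truncation changes $G(q)$ by at most $\delta/2$. The truncated sum is

$$\sum_{|a|<D}\frac{B^{|a|}q^a}{a!}M_a,\qquad M_a=B^{-|a|}\sum_j\beta_jk_j^au_j.$$

Every coordinate of $M_a$ lies in $[-B,B]$. Alice sends each coordinate with error at most $\delta e^{-dB^2}/(2(m+1))$, which takes $O(P)$ bits. Since

$$\sum_a\frac{B^{|a|}|q^a|}{a!}=e^{B\|q\|_1}\le e^{dB^2},$$

this rounding contributes at most $\delta/2$. There are at most $\binom{D+d}{d}$ multi-indices, so the message has the stated size.

It remains to divide. Let $W=\sum_j\pi_{ij}$. If $W=0$, Bob returns $0$. Otherwise the true denominator $Z$ is at least $e^{-B^2}W$. The factors $\alpha_i$ of the groups sum to at most $W$. Bob's errors in the numerator and denominator are therefore at most $\delta W\le\eta Z/(4B)$. In particular, his denominator is at least $Z/2$. As $\|o_i\|\le B$, his quotient has error at most

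$$\frac{(1+B)\,\eta Z/(4B)}{Z/2}\le\eta.\qquad∎$$

### A.3 The Protocol

**Proposition 1.** For a $(B,L)$-bounded Transformer, set $\eta=\gamma\Lambda^{-T-1}$. There is a deterministic protocol with

$$C(T)=O\Big(T\,H(r+1)\,m\,P\binom{D+d}{d}\Big)\tag{2}$$

bits that gives each party its output logits to within $\gamma/3$, at every layer $t\le T$. For a bounded Transformer and constant $\gamma$, we have $C(T)=O(T^{d+2}/\log^dT)$ for $T\ge2$.

*Proof.* The parties apply Lemma 2 to their current states in each layer, and perform the token-wise updates themselves. The result is a run with perturbations of size at most $\eta$. By Lemma 1, the logit error is at most $2L\gamma/\Lambda\le\gamma/3$. In the bounded case, $P=O(T)$ and $D=O(T/\log T)$. ∎

### A.4 Proof of Theorem 1

Fix $y$, cut immediately after $x$, and let $T=\lfloor c\,\tau_d(N)\rfloor$. Consider an $x$ on which the model stops by layer $T$ and is correct with margin $\gamma$. An error of $\gamma/3$ in each logit does not change the largest one. So the transcript and the stopping layer determine $x+y$, and hence $x$. The number of such $x$ is at most

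$$(T+1)\,2^{C(T)}.\tag{3}$$

For large $N$ we have $\log T\ge(\log N)/(d+3)$. Thus $C(T)\le C'c^{d+2}N$, with $C'$ independent of $c$. Choose $c$ so that $C'c^{d+2}\le1/3$. Then (3) is at most $2^{N/2}$ for large $N$. ∎

### A.5 Proof of Corollary 1

**(a)** Correctness on all inputs and (3) imply $C(T)\ge N-\log(T+1)$. Under the first hypothesis, $P$ and $D$ are at most $TN^{o(1)}$, so (2) is at most $T^{d+2}N^{o(1)}$.

Under the second hypothesis we may assume $d\le\log N$. Then $P$ and $D$ are polylogarithmic. Since $\binom{D+d}{d}\le(D+1)^d$, the bound (2) is at most $(\log N)^{O(d)}$.

**(b)** The party holding the output position announces the answer. The language therefore has a protocol with $C(T)+1$ bits.

**(c)** Give Alice the prompt up to the end of $x$. Give Bob the rest, together with all generated tokens. Under a causal mask, Alice's states and messages depend only on $x$, and her weights $\beta_j$ do not depend on the total length.

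The bounds in Lemmas 1 and 2 also do not depend on the length. Bob can thus reuse the same $T$ messages at every decoding step. By the margin assumption and induction, he reproduces every generated token. For fixed $y$, the messages determine $x$, so $C(T)\ge N$.

**(d)** Apply Lemma 2 with $\eta=2^{-p}$ in each layer. The resulting run is one of the permitted perturbed runs, so it is correct. Here $P=O(p)$ and $D=O(p/\log p)$. The transcript has $O(Tp^{d+1}/\log^dp)$ bits and, for fixed $y$, determines $x$. ∎

## B Compiler Details

From now on $d$ is fixed, and implied constants may depend on it.

### B.1 Register Programs

In a *register program*, every token has a constant number of registers with values in $[-1,1]$. Initially they hold the token's digit, if it has one, a flag for $\texttt{START}$, and zeros.

A step has two parts. First, three heads are evaluated. Two return a designated register of the left and right neighbor. The third, the *global head*, has bias zero and reads its query, key and scalar value from $2d+1$ designated registers.

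Second, each token applies an *instruction*. This is a continuous piecewise-affine map from its registers and the head outputs to new register values in $[-1,1]$. Instructions come from a finite set that does not depend on $N$. The sequence executed at position $i$ may depend on $i$ and $N$, but not on the digits.

### B.2 Compilation

We use two standard devices.

**Selection.** Let $f_1,\dots,f_S$ be instructions, and suppose some control registers lie in one of $S$ disjoint closed boxes. Choose continuous piecewise-affine functions $\chi_s$ with values in $[0,1]$, equal to $1$ on box $s$ and $0$ on the other boxes. On box $s$, the map

$$\sum_{s'}\big[\operatorname{ReLU}(f_{s'}+\chi_{s'}-1)-\operatorname{ReLU}(-f_{s'}+\chi_{s'}-1)\big]$$

equals $f_s$. After clipping to $[-1,1]$, it is again an instruction. In particular, any Boolean operation on a constant number of bits is an instruction.

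**Stacks.** Following Siegelmann & Sontag (1995), encode a sequence $\iota_1,\dots,\iota_T\in\{0,\dots,S-1\}$ as

$$\theta=\sum_{t=1}^T(2\iota_t+1)\beta^{-t},$$

where $\beta>2S$ is a power of two. If the sequence is empty, then $\beta\theta=0$. Otherwise $\beta\theta\in[2\iota_1+1,2\iota_1+2]$. These sets are closed and disjoint, so we can select on the top symbol. Given that symbol, popping is affine, and so is pushing.

**Lemma 3.** Every register program is executed exactly, at one step per layer, by a bounded Universal Transformer with three heads of dimension $d$ and a ReLU MLP. For a run of $T$ steps, the positional encoding is one $O(T)$-bit number in $[0,1]$.

*Proof.* Encode the instruction sequence of position $i$ as a stack, and use it as the positional encoding. By selection, there is one continuous piecewise-affine map that executes the top instruction and pops it.

The attention sub-layer writes its outputs into three scratch coordinates. The MLP must output the difference between the desired new state, with the scratch coordinates cleared, and its own input. This function is continuous and piecewise affine, and clipping the inputs extends it to the whole space. Every continuous function with finitely many affine pieces is computed exactly by a ReLU network (Arora et al., 2018).

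The network is fixed and hence Lipschitz. Queries, keys and values are read from registers and hence bounded. ∎

### B.3 Subroutines

We use three subroutines.

- **Multiplication.** A register $u$ can be multiplied exactly by a dyadic constant in $(-1,1)$ with $p$ bits in $O(p)$ steps. Starting from $A=0$ and the least significant bit, apply $A\leftarrow(A+u)/2$ for a one and $A\leftarrow A/2$ for a zero. Then set the sign. Taking $u=1$ loads a constant.
- **Amplification.** In $p$ steps of clipped doubling, $u$ becomes $2^pu$ clipped to $[-1,1]$.
- **Local passes.** Within a run of $w$ adjacent tokens, the neighbor heads can spread a number, add up numbers whose absolute values sum to at most $1$, or run a finite automaton. Each takes $O(w)$ steps, and disjoint runs work in parallel.

Tokens idle when needed to stay synchronized.

## C Program Details

### C.1 Parameters

Put $N'=N+1$. Let $g$ be the largest power of two with $g^{d+2}\log^2g\le N'$. We assume that $N$ is large enough that $g\ge4$. For the finitely many smaller $N$, the program shifts $x$ onto $y$ with the neighbor heads and adds by ripple carry.

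Define

$$w=\big\lceil(N'/g^d)^{1/2}\big\rceil,\qquad M=wg^d.$$

Then $w\ge g\log g$, and the maximality of $g$ gives $w=O(g\log g)$. Also $N'\le w^2g^d\le4N'$. It follows that

$$w=\Theta(\tau_d(N)),\qquad N'\le Mw\le w^{d+2},\qquad Mg\le\frac{4N'}{\log g}\le n.\tag{4}$$

We build a memory with $M$ *cells*. A cell is a pair $(\rho,a)$ of a *round* $\rho\in\{0,\dots,w-1\}$ and an *address* $a\in\{0,\dots,g-1\}^d$. Its number is $\rho g^d+\sum_sa_sg^{s-1}$.

A *team* is a run of $g$ adjacent tokens, and its first token is its *leader*. By (4), we can fix $M$ disjoint *relay teams*, one for each cell, by cutting the start of the input into consecutive runs.

### C.2 The Attention Kernel

Let $K$ be the $g\times g$ matrix with entries $K_{\mu\nu}=e^{\mu\nu/g^2}$, for $0\le\mu,\nu<g$.

**Lemma 4.** $K$ is invertible, and each row of $K^{-1}$ has absolute sum at most $(4g^2)^g$.

*Proof.* $K$ is a Vandermonde matrix with nodes $\lambda_\mu=e^{\mu/g^2}\in[1,e]$, which are at least $g^{-2}$ apart. Column $\mu$ of its inverse lists the coefficients of the Lagrange polynomial

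$$\prod_{\nu\ne\mu}\frac{\lambda-\lambda_\nu}{\lambda_\mu-\lambda_\nu}.$$

Their absolute values sum to at most $((1+e)g^2)^{g-1}$. Since $K$ is symmetric, the same bound holds for rows. ∎

### C.3 Shared Memory

In the next two lemmas, the assignments of tokens to cells depend only on positions and $N$.

**Lemma 5.** Let some tokens each hold a number in $[-1,1]$ and be assigned a cell. Suppose the numbers assigned to each cell have a sum in $[-1,1]$. Let some disjoint *reading teams* each be assigned a cell as well. In $O(w+p)$ steps, the leader of every reading team can obtain the sum for its cell to within $2^{-p}$.

*Proof.* Set

$$\sigma=1+2d+\lceil\log n\rceil+gd\log(4g^2)=O(w).$$

We use $d$ stages. In stage $1$, the *senders* are the given tokens. In each later stage, they are the leaders of the relay teams, and each sends its latest result to its own cell. The *active* teams are the relay teams in stages $1,\dots,d-1$ and the reading teams in stage $d$. A token with several roles uses separate registers for them.

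*One stage.* Consider stage $s$. Let $X_\rho(a)$ be the sum of the numbers sent to cell $(\rho,a)$.

A sender for $(\rho,a)$ loads the key $a/g$, and all other tokens load the key $0$. Member $\mu\in\{0,\dots,g-1\}$ of an active team for $(\rho,a)$ loads the query $a[s\leftarrow\mu]/g$. Here $a[s\leftarrow\mu]$ is $a$ with coordinate $s$ replaced by $\mu$.

The $w$ rounds now take two steps each. In round $\rho$, the senders of that round put their numbers in the value register, and all other tokens put $0$ there. The members of that round's active teams then store the output of the global head. Member $\mu$ receives

$$\frac{(K^{\otimes d}X_\rho)(a[s\leftarrow\mu])}{Z_\mu}.$$

Its softmax denominator $Z_\mu\in[n,e^dn]$ depends only on the keys and its query. It is therefore independent of the digits.

Each member multiplies what it received by

$$c_\mu=2^{-\sigma}Z_\mu\,(K^{-d})_{a_s\mu},\tag{5}$$

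and the team adds the products at its leader. By Lemma 4 and the choice of $\sigma$,

$$\sum_\mu|c_\mu|\le2^{-\sigma}4^dn\,(4g^2)^{gd}\le\tfrac12.\tag{6}$$

With exact coefficients, the leader obtains $2^{-\sigma}(A_sX_\rho)(a)$, where $A_s$ is $K^{\otimes d}$ followed by $K^{-d}$ along axis $s$.

*Composition.* Every $A_s$ is a tensor product of powers of $K$. In $A_d\cdots A_1$, the total exponent on each axis is $d-d=0$. This product is thus the identity. With exact coefficients, each reading leader ends with $2^{-d\sigma}$ times its desired sum.

*Rounding.* Let $p'=p+d\sigma+\log g+1$. Replace each $c_\mu$ by a $p'$-bit dyadic number within $2^{-p'}$ of it. By (6), the new coefficients have absolute sum less than $1$, so all subroutines stay in range.

Let $\epsilon_s$ be the largest error at a leader after stage $s$, with $\epsilon_0=0$. A head output is a weighted average of value registers. It therefore has magnitude at most $1$ and, in stage $s$, error at most $\epsilon_{s-1}$. By (6),

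$$\epsilon_s\le\tfrac12\epsilon_{s-1}+g2^{-p'}.$$

Hence $\epsilon_d\le2g2^{-p'}$. Finally, each reading leader amplifies by $2^{d\sigma}$. The desired sum lies in $[-1,1]$, so clipping cannot increase the error. The final error is at most $2g2^{d\sigma-p'}=2^{-p}$.

*Time.* A stage uses $O(\log g)$ steps to load addresses, $2w$ for the rounds, $O(p')$ to multiply and $O(g)$ to add. The total is $O(w+p)$. ∎

We next store exact bits. Give each cell $w$ *slots*, and number slot $l$ of cell $j$ as $jw+l$. A *block* is a run of $w$ adjacent tokens.

**Lemma 6.** Suppose some tokens each write one bit to distinct slots, and some disjoint blocks each read one cell. In $O(w)$ steps, token $l$ of each reading block can obtain exactly the bit in slot $l$ of its cell. Unwritten slots read as $0$.

*Proof.* The writer of bit $\xi_l$ sends $\xi_l4^{-l}/2$. The sum in a cell is

$$u=\sum_{l=0}^{w-1}\xi_l4^{-l}/2\in[0,2/3].$$

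Apply Lemma 5 with $p=2w+2$, using the first $g$ tokens of each block as its team. Spread the result over the block.

If $\xi_0=0$ then $u\le1/6$, and if $\xi_0=1$ then $u\ge1/2$. One instruction therefore recovers $\xi_0$ exactly from any approximation with error at most $1/12$. The update $u\leftarrow4u-2\xi_0$ removes this bit and multiplies the error by four.

Token $l$ performs $l$ such updates and reads the next bit. The error is always at most $4^{w-1}2^{-p}=1/16$. ∎

### C.4 Prefix Products

Starting at the least significant digit of $y$ and moving left, mark off $\lceil N'/w\rceil$ blocks. Index their tokens by $0,1,2,\dots$ in that order. The last block may extend into $x$, which causes no conflict because separate registers are used. The next lemma is a $w$-ary version of parallel prefix computation (Ladner & Fischer, 1980).

**Lemma 7.** Fix a finite monoid. Suppose tokens $0,\dots,R-1$ each hold one of its elements, where $R\le N'$. In $O(w)$ steps, each of them can obtain the product of all preceding elements.

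*Proof.* If $R\le w$, one local pass suffices. Otherwise, each of the $R'=\lceil R/w\rceil$ occupied blocks computes its total product by a local pass. One token of block $j$ writes this product to slot $j$, and block $j'$ reads cell $j'$. This takes a constant number of uses of Lemma 6, one for each bit of a monoid element. Tokens $0,\dots,R'-1$ now hold the block products.

Solve this shorter instance recursively, using fresh registers. Token $j<R'$ then writes its result to slot $j$, and block $j$ reads cell $\lfloor j/w\rfloor$. The token at offset $j\bmod w$ in block $j$ now holds the product of all earlier blocks. It spreads this product over its block, and one more local pass finishes the computation.

By (4), there are enough slots, and the recursion has at most $d+2$ levels. Each level takes $O(w)$ steps and a constant number of registers. ∎

### C.5 Proof of Theorem 2

Write $x_j$ and $y_j$ for the digits of weight $2^j$, with $x_N=y_N=0$. The token holding $x_j$ writes it to slot $j$, and block $j'$ reads cell $j'$. By Lemma 6, token $j$ now holds both $x_j$ and $y_j$, for $0\le j\le N$.

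These digits determine the map $c\mapsto\operatorname{majority}(x_j,y_j,c)$ from the incoming carry to the outgoing carry. It is either a constant map or the identity, and these three maps form a monoid under composition. By Lemma 7, each token obtains the composition of the maps at all lower places. Applying it to $0$ gives the incoming carry $c_j$.

The token computes $\zeta_j=x_j\oplus y_j\oplus c_j$. The readout $(1-\zeta_j,\zeta_j)$ is correct with margin $1$.

The program takes $O(w)=O(\tau_d(N))$ steps and uses a finite instruction set. Lemma 3 compiles it to the required Transformer. ∎

### C.6 Proof of Theorem 3

We let each token compute the instruction sequence that Theorem 2 supplies through the positional encoding.

**Controller.** Equip each token with the same finite control and a constant number of stacks. In one step, the controller can push or pop its stacks and execute an instruction. It can also branch on a register that is promised to equal $\pm1$. By the selection and stack constructions of Appendix B, its entire step is one continuous piecewise-affine map. It therefore compiles as in Lemma 3, with no positional encoding. A controller with two stacks can run any Turing machine with polynomial overhead.

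**Finding the position.** Add a fourth head, with zero query, that attends to the positions $j\le i$. In the first step, let the value be the $\texttt{START}$ flag. The global head returns $1/n$, and the new head returns $1/i$.

Given a register equal to $1/\nu$ for a positive integer $\nu$, the controller can test whether $\nu\le c$ for any integer $c\ge1$. Indeed,

$$\Big|\frac1\nu-\frac{2}{2c+1}\Big|\ge\frac1{(c+1)(2c+1)},$$

and the difference is positive exactly when $\nu\le c$. The controller loads a dyadic approximation to $2/(2c+1)$ with error at most half this gap. It subtracts the two numbers and applies $O(\log(c+1))$ clipped doublings. The result is exactly $\pm1$. Doubling search and binary search then recover $n$ and $i$ in $(\log n)^{O(1)}$ steps.

**Computing the instructions.** A token's roles, teams and cells follow from $i$ and $n$ by arithmetic on $O(\log n)$-bit integers. It remains to compute the coefficients (5) to $O(w)$ bits.

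The entries of $K^{-1}$ are given by the Lagrange formula in Lemma 4. The node gaps are at least $g^{-2}$, and all intermediate quantities have magnitude $2^{O(w)}$. Hence $O(w)$ bits of working precision suffice to compute $K^{-1}$ and $K^{-d}$ to the required accuracy.

The denominator $Z_\mu$ is a sum of $n$ terms, but we need not enumerate them. In every use of Lemma 6 above, the written slots form an initial segment. So in stage $1$, an initial interval of cells has $w$ senders each, at most one further cell has fewer, and the remaining cells have none. In later stages, every cell has one sender.

The addresses of an initial interval of cells consist of some complete copies of the grid and at most $d$ boxes. Over a box or a complete grid, the sum of $e^{q\cdot a/g}$ factors into $d$ sums of at most $g$ terms each. Every token that is not a sender contributes $1$. Thus $Z_\mu$ can be computed with $O(g)$ arithmetic operations and exponentials on $O(w)$-bit numbers.

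Altogether, a token can write its $O(w)$ instructions on a stack in $O(w^{c_0})$ steps. The exponent $c_0\ge1$ is absolute, because $d$ affects only constant factors in the numbers of operations and bits.

**Synchronization.** All tokens first determine $n$, and they take identical steps to do so. They then build identical countdown stacks, long enough to cover the position-dependent computation. Each token pops its countdown once per step while it finds $i$ and computes its instructions. When the countdowns expire, all tokens begin the program of Theorem 2 together.

The total number of layers is $O(w^{c_0})$. Since $w=O(\tau_d(N))=O(N^{1/d})$, this is $O(N^{c_0/d})$. ∎
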